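# A SHORT CONVERGENCE PROOF FOR PROJECTED INEXACT NEWTON-LIKE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of Argyros's 1994 convergence theorem for projected inexact Newton-like iterations under Yamamoto-type assumptions. The proof compares the initial values and slopes of consecutive rescaled majorants. The theorem as printed is false: a monotonicity condition used in its proof must be assumed, one index must be changed, and in general the limit solves only the projected equation. Examples show that none of these corrections can be omitted.

*Key words and phrases.* Banach space, inexact Newton-like method, projection, majorant function.

## 1. Introduction

This note concerns the iteration

$$x_{n+1}=x_n+y_n,\qquad PA(x_n)y_n=-H(x_n)+r_n,\qquad n\ge0, \tag{1}$$

for the equation

$$H(x):=F(x)+G(x)=0. \tag{2}$$

The maps $F$ and $G$ are continuous from a closed ball $\bar U(x_0,R)$ of a Banach space $E$ into a Banach space $\hat E$, and $F$ is Fréchet differentiable in the open ball $U(x_0,R)$. Each $A(x):E\to\hat E$ is bounded and linear, $P$ is a bounded linear projection of $\hat E$, and the $r_n\in\hat E$ are residuals. Whenever $r<R$, $x,y\in\bar U(x_0,r)$ and $\|y-x\|\le R-r$, we require

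$$\|P(F'(x+t(y-x))-A(x))\|\le B_1(r,\|x-x_0\|+t\|y-x\|),\qquad t\in[0,1], \tag{3}$$

$$\|P(G(y)-G(x))\|\le B_2(r,\|y-x\|). \tag{4}$$

Here $B_1,B_2\ge0$ are continuous and nondecreasing in each variable, and $B_2(r,\cdot)$ is linear.

Under related assumptions, Chen and Yamamoto [2] treated the case $P=I$, $r_n=0$, and Moret [6] the case $P=I$, $G=0$. We rely on [1] for the contents of these two papers. Ferreira and Svaiter [5] later used invariant regions to treat $P=I$, $G=0$, $A=F'$, with $F'(x_0)$ invertible and a fixed relative tolerance. The general iteration (1) is the subject of Argyros's theorem [1, Theorem 2], for which we know of no proof other than the original one.

That theorem cannot be proved as printed. We make three corrections, each justified by a counterexample at the end of Section 2.

1. We assume that $(1-\mu_n)/\sigma_n$ is nondecreasing, where $\mu_n,\sigma_n$ are the control parameters introduced below. The original proof uses this condition through [1, (8)]. It is misprinted in [1, (16)] and absent from the statement of the theorem.
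2. The leading coefficient of the $n$-th majorant is $a\sigma_n$, in agreement with [1, (11) and (14)]. The coefficient printed in [1, (17)] equals $a\sigma_{n+1}$.
3. The limit satisfies $PH(x^*)=0$. It solves (2) exactly when $(I-P)r_n\to0$, which is automatic for $P=I$.

Every other conclusion is kept, with the same constants. The assumption $\liminf\sigma_n>0$ of [1] is relaxed to $\sum\sigma_n=\infty$.

The original proof has three stages: a proposition relating the roots of two scalar equations with nine parameters, a theorem on scalar sequences, and the application to (1). The last stage includes a separate bound on $PA(x_n)$ to identify the limit. Our observation is that, after division by $\sigma_n$, the hypotheses say that *each majorant starts no higher, and has no greater slope, than a translate of the preceding one*. This replaces the first two stages by a few lines. The bound on $PA(x_n)$ is not needed either.

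The majorants, the inequality (12) between their zeros, and the residual estimate in the Proposition come from [1], which builds on [6]. Deducing convergence from (12) is the classical majorizing-sequence argument [7]. A translated and rescaled majorant is used in [5, Section 5] to move the starting point, and a divergent-series condition similar to ours appears in Eisenstat and Walker [4]. No result of these papers is used below.

## 2. Convergence Theorem

Write $B_2(R,t)=\beta t$, continue $B_1(R,\cdot)$ as a constant beyond $R$, and put

$$w(u)=B_1(R,u)+\beta,\qquad \rho_n=\|x_n-x_0\|.$$

Thus $w$ is nonnegative, continuous and nondecreasing on $[0,\infty)$. Given $a\ge1$ and numbers $s_n>0$, $\sigma_n>0$, $\mu_n\ge0$, define

$$\varphi_n(t)=a\sigma_n\int_0^t w(\rho_n+\theta)\,d\theta-(1-\mu_n)t+s_n,\qquad t\ge0, \tag{5}$$

$$d_n=\int_0^{s_n}w(\rho_n+\theta)\,d\theta+\frac{\mu_ns_n}{\sigma_n}. \tag{6}$$

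We begin with the usual estimate for one step. It uses the mean value inequality [3, (8.5.1)]: if $g:[0,1]\to\hat E$ is differentiable and $\|g'(t)\|\le m(t)$ with $m$ continuous, then $\|g(1)-g(0)\|\le\int_0^1m(t)\,dt$.

**Proposition.** *Let $x_n,x_{n+1}\in U(x_0,R)$ be related by* (1), *with $\|y_n\|\le s_n$ and $\|Pr_n\|\le\mu_ns_n/\sigma_n$. If the inequalities* (3) *and* (4) *hold for $x=x_n$, $y=x_{n+1}$ and some $r\le R$, then $\|PH(x_{n+1})\|\le d_n$.*

**Proof.** Let $g(t)=P(F(x_n+ty_n)-tA(x_n)y_n)$. By (3), $\|g'(t)\|\le s_nB_1(R,\rho_n+ts_n)$. Applying $P$ to (1) gives

$$PH(x_{n+1})=[g(1)-g(0)]+P(G(x_{n+1})-G(x_n))+Pr_n.$$

The three terms have norms at most $\int_0^{s_n}B_1(R,\rho_n+\theta)\,d\theta$, $\beta s_n$ and $\mu_ns_n/\sigma_n$. These add up to $d_n$. ∎

**Theorem.** *In the setting of Section 1, let $\{x_n\}$ satisfy* (1). *Suppose that $\mu_0<1$, that $\varphi_0(h_0)\le0$ for some $h_0\in[0,R)$, and that for all $n\ge0$*

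$$\|y_n\|\le s_n\le\sigma_n\|PH(x_n)\|,\qquad \|Pr_n\|\le\frac{\mu_ns_n}{\sigma_n}, \tag{7}$$

$$\frac{s_{n+1}}{\sigma_{n+1}}\le d_n, \tag{8}$$

$$\frac{1-\mu_n}{\sigma_n}\le\frac{1-\mu_{n+1}}{\sigma_{n+1}}. \tag{9}$$

(a) *Each $\varphi_n$ has a least zero $t_n^*$ in $[0,R)$, and $\rho_n+t_n^*\le t_0^*$. The iterates lie in $U(x_0,t_0^*)$ and converge to a point $x^*$, with*

$$\|x^*-x_n\|\le t_n^*,\qquad \|x^*-x_{n+1}\|\le t_n^*-s_n,\qquad n\ge0. \tag{10}$$

(b) *If $\sum\sigma_n=\infty$, in particular if $\liminf\sigma_n>0$, then*

$$PH(x^*)=0\qquad\text{and}\qquad H(x^*)=\lim_{n\to\infty}(I-P)r_n.$$

(c) *Hypothesis* (8) *can be omitted if* (3) *and* (4) *hold, with $R$ in place of $r$ on their right sides, whenever $\|x-x_0\|+\|y-x\|<R$.*

Conditions (7) are [1, (23) and (24)], and (8) is [1, (15)] divided by $\sigma_{n+1}$. All of them are hypotheses of the original theorem. By (a), the continuation of $B_1$ beyond $R$ has no effect on $t_n^*$.

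**Proof.** (a) Put $\psi_n=\varphi_n/\sigma_n$, so that

$$\psi_n(0)=\frac{s_n}{\sigma_n}>0,\qquad \psi_n'(t)=a\,w(\rho_n+t)-\frac{1-\mu_n}{\sigma_n}.$$

By (8) and $a\ge1$, we have $\psi_{n+1}(0)\le d_n\le\psi_n(s_n)$. By (9) and $\rho_{n+1}\le\rho_n+s_n$, we have $\psi_{n+1}'(t)\le\psi_n'(s_n+t)$. Hence

$$\psi_{n+1}(t)\le\psi_n(s_n+t),\qquad t\ge0. \tag{11}$$

Since $\psi_0(0)>0\ge\psi_0(h_0)$, the least zero $t_0^*\le h_0$ exists. Suppose $t_n^*$ exists. Then $t_n^*\ge s_n$, because $\varphi_n(t)\ge s_n-t$, and (11) gives $\psi_{n+1}(t_n^*-s_n)\le0$. So $t_{n+1}^*$ exists, and

$$0<t_{n+1}^*\le t_n^*-s_n. \tag{12}$$

Summing, we obtain

$$\|x_m-x_n\|\le s_n+\dots+s_{m-1}\le t_n^*-t_m^*,\qquad m>n. \tag{13}$$

In particular $\rho_m\le t_0^*-t_m^*<t_0^*$. The positive decreasing sequence $\{t_n^*\}$ converges, so $\{x_n\}$ is Cauchy. Letting $m\to\infty$ in (13) gives the first bound in (10). The second follows from the first and (12).

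(b) By (13), $\sum s_n\le t_0^*$. Thus $s_n\le R-t_0^*$ for large $n$, and the Proposition then applies with $r=t_0^*$. Since $\mu_0<1$ and (9) imply $\mu_n<1$, it gives

$$\|PH(x_{n+1})\|\le d_n\le w(R)s_n+\frac{s_n}{\sigma_n}.$$

As $\sum s_n<\infty=\sum\sigma_n$, the right side tends to $0$ along a subsequence. By continuity, $PH(x^*)=0$. Applying $I-P$ to (1) gives $(I-P)r_n=(I-P)H(x_n)$, which tends to $(I-P)H(x^*)=H(x^*)$.

(c) The induction in (a) uses (8) at index $n$ only to pass from $t_n^*$ to $t_{n+1}^*$. At that point the earlier steps already give $\rho_n+s_n\le\rho_n+t_n^*\le t_0^*<R$. So the Proposition applies, and with (7) it yields $s_{n+1}/\sigma_{n+1}\le\|PH(x_{n+1})\|\le d_n$. This is (8). ∎

**Remarks.** The first three remarks justify the three corrections. In each of them $x_0=0$, $a=1$, $R=5$, $A=F'$ and $B_1=0$. Every printed hypothesis of [1, Theorem 2] holds, with its auxiliary radius $R_0$ equal to $R$ and with equality in (8).

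(a) *Condition* (9) *cannot be dropped.* Let $E=\hat E=\mathbb R$, $P=I$, $F(x)=x-1$, $G=0$ and $B_2=0$. Take

$$\sigma_n=1,\quad s_n=\tfrac12(1+2^{-n}),\quad \mu_n=s_{n+1}/s_n,\quad x_n=1-s_n,\quad r_n=-s_{n+1}.$$

Then $\varphi_0(t)=1-t/4$, so $t_0^*=4$. The printed form of [1, (16)] also holds, since $\sigma_n$ is constant. Yet $x_n\to1/2$, which does not solve (2).

(b) *The coefficient $a\sigma_n$ in* (5) *cannot be replaced by $a\sigma_{n+1}$.* Let $E=\hat E=\mathbb R$, $P=I$, $F(x)=x-1$, $G(x)=-x/2$ and $B_2(r,t)=t/2$. Take $\sigma_0=\sigma_1=1$, $\sigma_n=1/2$ for $n\ge2$, and

$$\mu_n=1-\sigma_n,\qquad y_n=s_n=\sigma_n(1-x_n/2),\qquad r_n=\mu_nH(x_n).$$

Then (9) holds, and $2-x_{n+1}=(1-\sigma_n/2)(2-x_n)$. Thus $x_1=1$, $s_1=1/2$ and $x^*=2$. With the coefficient $a\sigma_2$, the function $\varphi_1$ would be $1/2-3t/4$, whose zero $2/3$ is smaller than $|x^*-x_1|=1$. With (5) we get $t_n^*=2-x_n$, so both bounds in (10) are attained for every $n$.

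(c) *The limit need not solve* (2) *when $P\ne I$.* Let $E=\hat E=\mathbb R^2$, $P(u,v)=(u,0)$, $F(u,v)=(u-1,1)$, $G=0$ and $B_2=0$. Take

$$\sigma_n=1,\quad \mu_n=\tfrac12,\quad s_n=2^{-n},\quad x_n=(1-2^{-n},0),\quad r_n=(-2^{-n-1},1).$$

Then (9) holds and $t_0^*=2$, but (2) has no solution.

(d) In [1, (3)] the argument of $F'$ is printed as $x+t(x-y)$. Parts (a) and (b) of the Theorem hold with that sign too. Indeed, they use (3) only to bound $g'$ for large $n$, and the printed inequality gives the same bound with $x=x_n$, $y=x_n-y_n$ and $r=(t_0^*+R)/2$.
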